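# SELECTION OF THE ORDER OF AN AUTOREGRESSIVE MODEL FOR A PROCESS WITHOUT INNOVATIONS

Claude

*Autonomous unpublished manuscript*

Let $\{x_t\}$ be a stationary Gaussian process whose unknown spectral density is positive almost everywhere on finitely many arcs of the unit circle and whose spectrum leaves a gap, so that the innovation variance is zero. An autoregression of order $k$ is fitted by least squares to $N\ge k$ successive equations. For $k$ and $N$ proportional to the sample size $n$, exact exponential rates are obtained for the residual variance, the error of prediction of the observed series, and the mean squared error of prediction of an independent copy. Both errors have their best rates for the saturated model $k=N=n/2$. On the observed series this model attains the rate of the best predictor with known spectrum. If the order is selected from $1\le k\le K_n\sim\kappa n$ by Shibata's statistic, FPE or AIC, nearly the largest order is chosen. This is efficient on the exponential scale when $\kappa=1/2$. For each $0<\kappa<1/2$, if the spectrum has a single sufficiently narrow gap, the selected predictor has an exponentially small error on the observed series and an exponentially large error on the independent copy.

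*AMS subject classifications.* Primary 62M10; secondary 62M20, 60G25, 31A15.

*Key words and phrases.* Autoregression, deterministic process, prediction, model selection, Prony's method, equilibrium measure.

**1. Introduction.** Shibata (1980) considered least squares autoregressions of orders $k\le K_n=o(n^{1/2})$, all fitted to the same $N=n-K_n$ equations. For a Gaussian autoregression of infinite order with innovation variance $\sigma^2$, he showed that the excess error in predicting an independent copy behaves as
$$L_n(k)=k\sigma^2/N+\|a(k)-a\|_R^2,$$
where the second term is the error of approximation. He proved that minimizing $S_n(k)=(N+2k)\hat\sigma_k^2$ attains the minimum of $L_n(k)$ in the limit. Ing and Wei (2005) obtained the same expression for prediction of the observed series, and Jirak and Köstenberger (2024) removed the independence of the innovations. In these papers the spectral density is bounded away from zero.

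The price of a lag in $L_n(k)$ is proportional to $\sigma^2$. What limits the order when $\sigma^2=0$? This happens whenever the spectrum has a gap, and the order of the process is then still infinite. Rosenblatt (1957) showed, for a spectrum consisting of one arc, that the error $\sigma_k$ of the best predictor of order $k$ decreases exponentially. For finitely many arcs, $\sigma_k^{1/k}$ tends to the logarithmic capacity $\tau$ of the spectrum (Babayan (1984), Babayan, Ginovyan and Taqqu (2020); see the survey of Babayan and Ginovyan (2022)). These results assume that the spectrum is known, and predictors such as that of Vaidyanathan (1987) assume that the band is known. We have found no earlier treatment of the errors of the estimated autoregression, or of the selection of its order, in this case.

In Section 3 we treat the saturated model, which has as many parameters as equations and is the predictor of Prony's method. For every stationary Gaussian process with infinite spectrum, we determine its error with high probability up to a power of $n$. For a spectrum of finitely many arcs, with density positive almost everywhere on them, the error is $\tau^{n+o(n)}$. This is the optimal rate for a memory of $n$ observations, although the order is only $n/2$. In Section 4 we find, for such spectra, the exponential rates of all models with $k\le N$. They are given by an equilibrium problem for two measures. Section 5 applies this to order selection. It shows that, for a fixed ratio $0<k/N<1$, the additional equations make the prediction of an independent copy exponentially worse than that of the saturated fit of the same order. For a narrow gap, they can make the error of the selected predictor diverge.

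The proofs borrow several ideas. Pólya (1928) bounded Hankel determinants by means of capacity. The saturated error is a ratio of two such determinants, which his bound does not control. Equilibrium problems for several measures are familiar in rational approximation (Gonchar and Rakhmanov (1981)). The growth of polynomials near the ends of a sampled interval (Coppersmith and Rivlin (1992), Rakhmanov (1996)) is the analogue of our effect near the band edges. Logarithmic derivatives of a determinant have been used to bound inverses of random matrices, for example by Han (2026).

**2. Least squares prediction without innovations.** Let $\mu$ be the spectral measure on the unit circle $\mathbb T$, so that $Ex_tx_{t+l}=\int z^l\,d\mu$, and let $\Gamma$ be its support. The norms of $L^2(\mu)$ and $L^4(\mu)$ are $\|\cdot\|_2$ and $\|\cdot\|_4$. The supremum norms are $\|\cdot\|_\Gamma$ and $\|\cdot\|_{\mathbb T}$. Let $\mathcal P_k$ be the space of complex polynomials of degree less than $k$. A polynomial is identified with its vector of coefficients, whose Euclidean norm satisfies $\|p\|\le\|p\|_{\mathbb T}\le(1+\deg p)^{1/2}\|p\|$.

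Given $x_1,\dots,x_n$ and integers
$$1\le k\le N,\qquad k+N\le n,\tag{2.1}$$
let $\hat a_1,\dots,\hat a_k$ minimize
$$\sum_{n-N\le j\le n-1}(x_{j+1}+a_1x_j+\cdots+a_kx_{j+1-k})^2,$$
and put $\hat A(z)=z^k+\hat a_1z^{k-1}+\cdots+\hat a_k$. Shibata's estimate is the case $N=n-K_n$.

Define a linear functional and a seminorm on polynomials by
$$\mathcal L(z^j)=x_{n-N-k+1+j},\qquad |p|_N^2=\sum_{0\le j<N}|\mathcal L(z^jp)|^2 .$$
Then $E|\mathcal L(p)|^2=\|p\|_2^2$ and
$$|\mathcal L(qp)|\le\|q\|\,|p|_N,\qquad q\in\mathcal P_N.\tag{2.2}$$
The polynomial $\hat A$ minimizes $|A|_N$ among all monic polynomials of degree $k$, real or complex. It is almost surely unique by Lemma 3.2 below.

We study three quantities:
$$\hat\sigma^2_{k,N}=|\hat A|_N^2/N,\qquad \eta_{k,N}=\mathcal L(z^N\hat A),\qquad M_{k,N}=\|\hat A\|_2^2 .$$
The first is the residual variance. The second is the error in predicting $x_{n+1}$. The third is the mean squared error, given the data, in predicting an independent copy of the process. When $\sigma^2=0$ it is Shibata's loss.

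Let $\sigma_k$ be the minimum of $\|A\|_2$ over monic $A$ of degree $k$. Then $M_{k,N}\ge\sigma_k^2$. Given $x_1,\dots,x_n$, the variable $x_{n+1}$ is normal with variance $\sigma_n^2$. Hence every predictor $\tilde x_{n+1}$, even one that uses $\mu$, satisfies
$$P(|x_{n+1}-\tilde x_{n+1}|\le\varepsilon\sigma_n)\le\varepsilon .\tag{2.3}$$

*Assumptions.*

(A.1) $\{x_t\}$ is a real stationary Gaussian process with mean 0 and variance 1, and $\Gamma$ is infinite.

(A.2) $\Gamma\ne\mathbb T$ is a union of finitely many nondegenerate closed arcs, and the absolutely continuous part of $\mu$ has a density that is positive almost everywhere on $\Gamma$.

(A.3) $K_n\le n/2$ and $K_n/n\to\kappa\in(0,1/2]$.

For a measure $\nu$ on $\mathbb T$ put
$$V^\nu(z)=\int\log|z-\zeta|\,d\nu(\zeta),\qquad I(\nu)=-\int V^\nu d\nu .$$
Under (A.2), let $\tau<1$ be the capacity of $\Gamma$ and $\omega$ its equilibrium measure, which is absolutely continuous. The Green function $g=V^\omega-\log\tau$ is continuous, zero on $\Gamma$ and positive elsewhere. We use the following standard facts. For (P.1)–(P.4) see Saff and Totik (1997), and for (P.5) see Stahl and Totik (1992, Theorems 3.2.3 and 4.1.1).

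(P.1) $|p(z)|\le\|p\|_\Gamma\, e^{g(z)\deg p}$ for every polynomial $p$.

(P.2) If $\nu\ne0$ is positive and $V^\nu\ge c$ on its support, then $V^\nu\ge c$ everywhere.

(P.3) If positive measures $\nu_n$ converge weakly to $\nu$ and $z_n\to z$, then $\limsup V^{\nu_n}(z_n)\le V^\nu(z)$.

(P.4) For a difference $\nu$ of positive measures of finite energy, $I(\nu)=\sum_{j\ge1}|\int z^jd\nu|^2/j$. If $\nu$ is carried by $\Gamma$ and has total mass $c$, then $I(\nu)=I(\nu-c\omega)+c^2\log(1/\tau)$.

(P.5) $\|p\|_\Gamma\le e^{o(n)}\|p\|_2$, uniformly in $\deg p\le n$.

**3. The saturated model.** In this section only (A.1) is assumed, except in Corollary 3.1. The letter $C$ denotes absolute constants, which may change from line to line.

Let $\phi_0,\phi_1,\dots$ be the orthonormal polynomials of $\mu$. Their coefficients are real, and the variables $\xi_j=\mathcal L(\phi_j)$ are independent standard normal. With $\xi=(\xi_0,\dots,\xi_n)$,
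$$\mathcal L(p)=\sum_{j\le n}\xi_j\langle p,\phi_j\rangle,\qquad |\mathcal L(p)|\le\|\xi\|\,\|p\|_2\qquad(\deg p\le n),\tag{3.1}$$
where the inner product is that of $L^2(\mu)$. By Markov's inequality, $P(\|\xi\|>n^3)\le n^{-4}$.

LEMMA 3.1. *Let $f$ be a nonzero complex polynomial in $\xi$ of degree at most $n+1$. With probability at least $1-n^{-4}$, $f(\xi)\neq0$ and all first and second partial derivatives of $\log f$ are at most $n^C$ in modulus.*

PROOF. Fix a unit vector $h$ and condition on the component of $\xi$ orthogonal to $h$. As a function of the standard normal variable $y=h'\xi$, we have $f=c\prod_i(y-y_i)$, with $c\ne0$ almost surely. Outside an event of probability $(n+1)\delta$, all $|y-y_i|$ exceed $\delta$. The first two derivatives of $\log f$ in the direction $h$ are then at most $(n+1)/\delta$ and $(n+1)/\delta^2$. Take $\delta=(n+1)^{-7}$, and let $h$ run through the coordinate vectors and the normalized sums of two of them. The mixed derivatives follow by polarization. ∎

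LEMMA 3.2. *Let $Q\ne0$ be a nonrandom polynomial and let $l\ge1$ satisfy $\deg Q+2l-2\le n$. The matrix $H=(\mathcal L(Qz^{i+j}),\,0\le i,j<l)$ is almost surely nonsingular. The symmetric kernel $G(z,w)=\sum_{i,j}(H^{-1})_{ij}z^iw^j$ satisfies*
$$p(z)=\mathcal L(Q\,G(z,\cdot)\,p),\qquad p\in\mathcal P_l,\tag{3.2}$$
*and with probability at least $1-n^{-4}$,*
$$\iint|Q(z)Q(w)G(z,w)^2|^2\,d\mu(z)\,d\mu(w)\le n^C.\tag{3.3}$$

PROOF. The variables $\mathcal L(Qz^j)$, $0\le j\le 2l-2$, are linearly independent linear forms in $\xi$. For a suitable complex $\xi$, therefore, $H$ is the antidiagonal permutation matrix. Thus $\det H$ is a nonzero polynomial. Equation (3.2) restates $H^{-1}H=I$.

Put $H_a=\partial H/\partial\xi_a=(\langle Qz^{i+j},\phi_a\rangle)$. Then
$$-\frac{\partial^2\log\det H}{\partial\xi_a\,\partial\xi_b}=\operatorname{tr}(H^{-1}H_aH^{-1}H_b)=\iint Q(z)Q(w)G(z,w)^2\,\overline{\phi_a(z)\phi_b(w)}\,d\mu(z)\,d\mu(w).$$
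The polynomial $Q(z)Q(w)G(z,w)^2$ has degree at most $n$ in each variable. By Parseval's identity, the left-hand side of (3.3) is the sum of the squared moduli of these second derivatives. Lemma 3.1 completes the proof. ∎

Let $T_k$ be the minimum of $\|A\|_4$ over monic $A$ of degree $k$. Since $\|A\|_4^2=\|A^2\|_2$, the number $T_k^2$ is the error of the best predictor of order $2k$ whose polynomial is a perfect square.

THEOREM 3.1. *Assume (A.1), and let $N=k$ and $n=2k$. With probability at least $1-3n^{-4}$,*
$$T_k\le\|\hat A\|_4\le n^CT_k,\qquad n^{-C}T_k^2\le|\eta_{k,k}|\le n^CT_k^2 .$$

PROOF. Let $G$ and $G_1$ be the kernels of Lemma 3.2 for $Q=1$, with $l=k$ and $l=k+1$. Suppose that both satisfy (3.3) and that $\|\xi\|\le n^3$. Let $A$ attain $T_k$. The saturated fit is characterized by $\mathcal L(p\hat A)=0$ for $p\in\mathcal P_k$. Hence
$$\hat A(z)=A(z)-\mathcal L(G(z,\cdot)A),\qquad \eta_{k,k}=\mathcal L(A\hat A).$$
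By (3.1) and Schwarz's inequality, $|\mathcal L(G(z,\cdot)A)|\le n^3\|G(z,\cdot)\|_4T_k$. Taking the $L^4$ norm in $z$ gives $\|\hat A\|_4\le n^CT_k$. It follows that $|\eta_{k,k}|\le n^3T_k\|\hat A\|_4\le n^CT_k^2$.

Next apply (3.2) to $G_1$ and $\hat A$. It shows that the coefficient of $w^k$ in $G_1(z,w)$ is $\hat A(z)/\eta_{k,k}$. Therefore
$$\|G_1(z,\cdot)\|_4\ge T_k|\hat A(z)|/|\eta_{k,k}|.$$
Taking the $L^4$ norm in $z$, we obtain $n^C\ge T_k^2/|\eta_{k,k}|$. ∎

COROLLARY 3.1. *Assume (A.1) and (A.2), and let $n=2k$. Then almost surely*
$$\lim|\eta_{k,k}|^{1/n}=\lim\sigma_n^{1/n}=\tau,\qquad \lim M_{k,k}^{1/n}=\lim\sigma_k^{2/n}=\tau .$$
*If the density is bounded away from zero on $\Gamma$, there is a constant $c$ depending on $\mu$ such that $|\eta_{k,k}|\le n^c\sigma_n$ and $M_{k,k}\le n^c\sigma_k^2$ with probability at least $1-3n^{-4}$.*

PROOF. By (P.1), every monic $A$ of degree $k$ has $\|A\|_\Gamma\ge\tau^k$. Widom (1969) showed that some such $A$ has $\|A\|_\Gamma\le\mathrm{const}\cdot\tau^k$. With (P.5) we get
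$$e^{-o(k)}\tau^k\le\sigma_k\le T_k\le\mathrm{const}\cdot\tau^k.$$
The limits follow from Theorem 3.1 and the Borel–Cantelli lemma.

On each arc we have Markov's inequality $|A'|\le\mathrm{const}\cdot k^2\|A\|_\Gamma$ (Pommerenke (1959)). Hence $|A|\ge\|A\|_\Gamma/2$ on a subarc of length $\mathrm{const}/k^2$. For a density bounded away from zero this gives $\sigma_k\ge\mathrm{const}\cdot\tau^k/k$, and the last assertion follows. ∎

In view of (2.3), knowledge of the spectrum cannot improve the exponential rate of the saturated predictor. When the density is bounded away from zero on $\Gamma$, it gains at most a power of $n$.

**4. Exponential rates for all orders.** From now on (A.1) and (A.2) are assumed. Let $\Delta=\{(s,t):0\le s\le t,\ s+t\le1\}$. A pair $(\nu,\lambda)$ of positive measures on $\mathbb T$ is *admissible* for $(s,t)$ if the masses are $s$ and $t$, $\nu$ is carried by $\Gamma$, and $\rho=\lambda-\nu$ is positive.

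DEFINITION 4.1. For an admissible pair put
$$\alpha=\max_\Gamma V^\nu,\qquad \beta=\max_\Gamma(V^\nu+V^\lambda),\qquad b=\max_{\mathbb T}V^\lambda,\qquad\gamma=\beta-b .$$
The pair is an *equilibrium pair* if
$$V^\nu+V^\lambda=\beta\ \text{ on }\operatorname{supp}\nu,\qquad V^\lambda=b\ \text{ on }\operatorname{supp}\rho.\tag{4.1}$$

These maxima are finite, and $b\ge0$ because $V^\lambda$ has mean zero on $\mathbb T$. By (4.1), $V^\nu$ and $V^\rho$ are bounded below on the supports of $\nu$ and $\rho$ respectively. Thus an equilibrium pair has finite energies.

We compare the estimate with nonrandom polynomials. For $k,N$ as in (2.1) put $m=N-k$. Choose $z_1,\dots,z_k\in\Gamma$ and $w_1,\dots,w_m\in\mathbb T$ to maximize
$$\prod_{i<j}|z_i-z_j|^2\ \prod_{i,l}|z_i-w_l|\ \prod_{l<l'}|w_l-w_{l'}|.$$
The points are distinct. Define
$$P=\prod_i(z-z_i),\qquad Q=\prod_l(z-w_l),\qquad P_i=\frac{P}{z-z_i},\qquad Q_l=\frac{Q}{z-w_l},$$
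$$u=\|P^2Q\|_\Gamma,\qquad v=\|PQ\|_{\mathbb T}.$$
Moving one point at a time shows that $z_i$ maximizes $|P_i^2Q|$ on $\Gamma$ and that $w_l$ maximizes $|PQ_l|$ on $\mathbb T$. Since $|P|\le2|P_i|$ and $|Q|\le2|Q_l|$ on $\mathbb T$,
$$|P_i(z_i)^2Q(z_i)|\ge u/4,\qquad |P(w_l)Q_l(w_l)|\ge v/2.\tag{4.2}$$

LEMMA 4.1. (i) *For each $(s,t)\in\Delta$ there is exactly one equilibrium pair. It minimizes $I(\nu)+I(\lambda)$ among admissible pairs.*

(ii) *If $(k/n,N/n)\to(s,t)$, the counting measures of the zeros of $P$ and $PQ$, divided by $n$, converge weakly to $\nu$ and $\lambda$, and*
$$n^{-1}\log\|P\|_\Gamma\to\alpha,\qquad n^{-1}\log u\to\beta,\qquad n^{-1}\log v\to b.$$
*The functions $\alpha,\beta,\gamma$ of $(s,t)$ are continuous on $\Delta$.*

(iii) *$V^\nu\ge\gamma$ everywhere, $V^\nu+V^\lambda=\beta$ on the whole of $\Gamma$, and the restriction of $V^\nu$ to $\Gamma$ is continuous.*

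PROOF. Let $p_n$ be monic of degree at most $n$ with zeros on $\mathbb T$, and suppose that its counting measure divided by $n$ tends to $\theta$. We claim that
$$n^{-1}\log\|p_n\|_\Gamma\to\max_\Gamma V^\theta.$$
The upper bound follows from (P.3). For the lower bound take $\zeta\in\Gamma$ and $r>1$. Then $n^{-1}\log|p_n(r\zeta)|\to V^\theta(r\zeta)\ge V^\theta(\zeta)$. Apply (P.1) and let $r\downarrow1$. The same argument applies to $\mathbb T$ in place of $\Gamma$.

Consequently the three limits in (ii) hold along any subsequence on which the counting measures converge, say to $(\nu,\lambda)$. Every point of $\operatorname{supp}\nu$ is a limit of points $z_i$, and every point of $\operatorname{supp}\rho$ is a limit of points $w_l$. Applying (P.3) to the counting measures of $P_i^2Q$ and $PQ_l$, we obtain (4.1) from (4.2). This proves existence.

Let $(\nu,\lambda)$ be an equilibrium pair for $(s,t)$, and let $(\nu',\lambda')$ be admissible for $(s',t)$ with finite energies. By (4.1),
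$$\begin{aligned}\int V^\nu d(\nu'-\nu)+\int V^\lambda d(\lambda'-\lambda)&=\int(V^\nu+V^\lambda)\,d(\nu'-\nu)+\int V^\lambda d(\rho'-\rho)\\&\le\gamma\,(s'-s).\end{aligned}$$
For $s'=s$, this and (P.4) give the minimum property. If $(\nu',\lambda')$ is also an equilibrium pair, we add the inequality with the roles interchanged and get
$$I(\nu-\nu')+I(\lambda-\lambda')\le(\gamma-\gamma')(s'-s).\tag{4.3}$$
For $s'=s$ this proves uniqueness, and so the convergence in (ii). Since that convergence holds along all sequences, a diagonal argument gives the continuity.

On $\operatorname{supp}\nu$ we have $V^\nu=\beta-V^\lambda\ge\gamma$. By (P.2), $V^\nu\ge\gamma$ everywhere; this is trivial if $\nu=0$. Hence $V^\nu+V^\lambda\ge\beta$ on $\operatorname{supp}\rho$ as well as on $\operatorname{supp}\nu$. By (P.2) again this holds everywhere, so there is equality on $\Gamma$. Finally, $V^\nu=\beta-V^\lambda$ is both upper and lower semicontinuous on $\Gamma$. ∎

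Write $a\lesssim a'$ if $a\le e^{o(n)}a'$, where the term $o(n)$ is nonrandom, depends only on $\mu$, and is uniform in (2.1). For $z\in\mathbb T$ put
$$P^*(z)=|P((1+1/n)z)|,\qquad Q^*(z)=|Q((1+1/n)z)|.$$
For $z,\zeta\in\mathbb T$ we have $|rz-\zeta|^2=(r-1)^2+r|z-\zeta|^2$. Hence on $\mathbb T$
$$|P|\le P^*,\qquad |P_i|\le nP^*,\qquad |Q|\le Q^*,\qquad |Q_l|\le nQ^*.$$
By (P.1), the continuity of $g$, and the maximum principle,
$$\|P^*\|_\Gamma\lesssim\|P\|_\Gamma,\qquad \|P^{*2}Q^*\|_\Gamma\lesssim u,\qquad \|P^*Q^*\|_{\mathbb T}\lesssim v.\tag{4.4}$$

LEMMA 4.2. *Suppose that $\deg p\le k$ and $|p^2Q|\le B^2$ on $\Gamma$. Then $|p|\lesssim Bu^{-1/2}P^*$ on $\mathbb T$, and the coefficient $c$ of $z^k$ in $p$ satisfies $|c|\lesssim Bu^{-1/2}$.*

PROOF. By Lagrange interpolation, $p=cP+p_0$ with $p_0=\sum_ip(z_i)P_i/P_i(z_i)$. By (4.2), $|p(z_i)/P_i(z_i)|\le2Bu^{-1/2}$, so $|p_0|\le2n^2Bu^{-1/2}P^*$. Multiply $cP=p-p_0$ by $|Q|^{1/2}$ and evaluate at a point of $\Gamma$ where $|P^2Q|=u$. With (4.4) this gives $|c|u^{1/2}\lesssim B$. ∎

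PROPOSITION 4.1. *With probability at least $1-5n^{-4}$, the following assertions hold.*

(i) *$|\hat A|\lesssim P^*$ on $\mathbb T$.*

(ii) *If $k<N$, then $u/v\lesssim|\hat A|_N\lesssim u/v$.*

(iii) *There is a monic polynomial $W$ of degree $N+k$ such that $|W|\lesssim P^{*2}Q^*$ on $\mathbb T$ and $\|W\|_2\lesssim|\eta_{k,N}|\lesssim\|W\|_2$.*

PROOF. Let $G$ be the kernel of Lemma 3.2 for $Q$ and $l=k$. If $m\ge1$, let $G_1$ be the kernel for $Q_1$ and $l=k+1$. Let
$$X=(\mathcal L(z^{j+i}),\ 0\le j<N,\ 0\le i<k)$$
be the design matrix. Both $\det X'X$ and $\eta_{k,N}\det X'X$ are nonzero polynomials in $\xi$ of degree at most $2k+1$. We work on the event where $\|\xi\|\le n^3$, both kernels satisfy (3.3), and both polynomials satisfy Lemma 3.1. On this event, (3.1) and (4.4) show that
$$\deg p\le n\ \text{ and }\ |p|\lesssim BP^{*2}Q^*\text{ on }\Gamma\quad\text{imply}\quad|\mathcal L(p)|\lesssim Bu.\tag{4.5}$$

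*The kernels.* By (3.3) and (P.5) in each variable, $|Q(z)Q(w)G(z,w)^2|\lesssim1$ on $\Gamma\times\Gamma$. The same bound holds for $G_1$, since $|Q|\le2|Q_1|$. Apply Lemma 4.2 first to $G(\cdot,w)|Q(w)|^{1/2}$ for fixed $w\in\Gamma$, and then to $G(z,\cdot)$ for fixed $z\in\mathbb T$. This gives
$$|G(z,w)|\lesssim P^*(z)P^*(w)/u,\qquad z,w\in\mathbb T.\tag{4.6}$$
In the same way, the coefficient $c(w)$ of $z^k$ in $G_1(z,w)$ satisfies $|c|\lesssim P^*/u$ on $\mathbb T$.

Since $QG(z,\cdot)\in\mathcal P_N$, we obtain from (3.2), (2.2), (4.4) and (4.6) that
$$|p|\lesssim(v/u)\,|p|_N\,P^*\ \text{ on }\mathbb T,\qquad p\in\mathcal P_k.\tag{4.7}$$

*An auxiliary estimate.* Put
$$\tilde A(z)=P(z)-\mathcal L(QG(z,\cdot)P).$$
This polynomial is monic of degree $k$. By (3.2), $\mathcal L(Qp\tilde A)=0$ for $p\in\mathcal P_k$. By (4.5) and (4.6), $|\tilde A|\lesssim P^*$ on $\mathbb T$.

Any $q\in\mathcal P_N$ can be written as
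$$q=q_0+Qp,\qquad q_0=\sum_l\frac{q(w_l)\,PQ_l}{P(w_l)Q_l(w_l)},\qquad p\in\mathcal P_k,$$
and (4.2) gives $|q_0|\lesssim\|q\|P^*Q^*/v$. Therefore $|\mathcal L(q\tilde A)|=|\mathcal L(q_0\tilde A)|\lesssim\|q\|u/v$. Taking $q=z^j$, we find
$$|\hat A|_N\le|\tilde A|_N\lesssim u/v .$$
Now (4.7), applied to $\hat A-\tilde A$, proves (i).

If $m\ge1$, compare the coefficients of $z^k$ in $\hat A(z)=\mathcal L(Q_1G_1(z,\cdot)\hat A)$. As $Q_1c\in\mathcal P_N$,
$$1=\mathcal L(Q_1c\hat A)\le\|Q_1c\|\,|\hat A|_N\lesssim(v/u)|\hat A|_N .$$
This proves (ii).

*The error on the observed series.* Call $q$ *null* if $\mathcal L(qf)=0$ for all $f\in\mathcal P_k$. If $q\in\mathcal P_N$ is null, then in the decomposition above (3.2) gives $p(z)=-\mathcal L(G(z,\cdot)q_0)$. By (4.5) and (4.6), $|p|\lesssim\|q\|P^*/v$. Thus
$$|q|\lesssim\|q\|P^*Q^*/v\ \text{ on }\mathbb T\qquad\text{for null }q\in\mathcal P_N.\tag{4.8}$$

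Define the vectors, and hence the polynomials,
$$\hat e=(\mathcal L(z^j\hat A))_{j<N},\qquad \chi=(\mathcal L(z^{N+i}))_{i<k},\qquad D=(X'X)^{-1}\chi,\qquad h=XD,$$
and put
$$W=(z^N-h)\hat A-D\hat e .$$
Then $W$ is monic of degree $N+k$.

The normal equations $X'\hat e=0$ say that $\hat e$ is null. By (4.8), $|\hat e|\lesssim(u/v^2)P^*Q^*$.

The vector $h$ is the solution of $X'h=\chi$ of least norm. Since $Q\tilde A$ is monic of degree $N$ and null, $z^N-Q\tilde A$ is another solution. Hence
$$|D|_N=\|h\|\le\|Q\tilde A\|\lesssim v,$$
and (4.7) gives $|D|\lesssim(v^2/u)P^*$. Also $z^N-h-Q\tilde A$ is a null element of $\mathcal P_N$ with norm $\lesssim v$, so (4.8) gives $|z^N-h|\lesssim P^*Q^*$. Together with (i), these bounds yield $|W|\lesssim P^{*2}Q^*$.

We have $\mathcal L(h\hat A)=h'\hat e=0$ and $\mathcal L(D\hat e)=0$. Therefore $\eta_{k,N}=\mathcal L(W)$, and $|\eta_{k,N}|\le n^3\|W\|_2$.

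For the reverse inequality, let $\theta$ be the coefficient vector of $\hat A-z^k$, and let a dot denote $\partial/\partial\xi_a$. Thus $\dot{\mathcal L}(p)=\langle p,\phi_a\rangle$. Differentiating the normal equations gives
$$X'X\dot\theta=-\dot X'\hat e-X'\big(\dot{\mathcal L}(z^j\hat A)\big)_{j<N}.$$
Consequently
$$\dot\eta_{k,N}=\dot{\mathcal L}(z^N\hat A)+\chi'\dot\theta=\dot{\mathcal L}(z^N\hat A-D\hat e-h\hat A)=\langle W,\phi_a\rangle .$$
By Parseval's identity, $\|W\|_2$ is the length of the gradient of $\eta_{k,N}$. As $\eta_{k,N}$ is the ratio of two polynomials that satisfy Lemma 3.1, this length is at most $n^C|\eta_{k,N}|$. This proves (iii). ∎

THEOREM 4.1 (*Rates of the three errors*). *Assume (A.1) and (A.2). Almost surely, uniformly in $k$ and $N$ satisfying (2.1),*
$$\frac1{2n}\log M_{k,N}=\alpha\Big(\frac kn,\frac Nn\Big)+o(1),\qquad \frac1n\log|\eta_{k,N}|=\beta\Big(\frac kn,\frac Nn\Big)+o(1),$$
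*and, uniformly in those with $k<N$,*
$$\frac1{2n}\log\hat\sigma^2_{k,N}=\gamma\Big(\frac kn,\frac Nn\Big)+o(1).$$

PROOF. There are at most $n^2$ pairs $(k,N)$. By the Borel–Cantelli lemma, almost surely Proposition 4.1 holds for all of them when $n$ is large. By compactness and continuity, it suffices to consider subsequences with $(k/n,N/n)\to(s,t)$. The third assertion then follows from Proposition 4.1(ii) and Lemma 4.1(ii).

Proposition 4.1(i) and (4.4) give $\limsup n^{-1}\log\|\hat A\|_\Gamma\le\alpha$. For the lower bound, consider the function
$$\log P^*+o(n)-\log|\hat A|,$$
which is nonnegative on $\mathbb T$. The mean of $\log P^*$ on $\mathbb T$ is $k\log(1+1/n)\le1$. The mean of $\log|\hat A|$ is nonnegative, because $\hat A$ is monic. Hence the function has mean $o(n)$. For any fixed arc $J\subset\Gamma$ it follows that
$$\log\|\hat A\|_\Gamma\ge\frac1{|J|}\int_J\log|\hat A|\ge\frac1{|J|}\int_J\log|P|-o(n).$$
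The potential of arc length on $J$ is continuous. So the right-hand side, divided by $n$, tends to the average of $V^\nu$ over $J$. By Lemma 4.1(iii), this average can be made arbitrarily close to $\alpha$. Thus $n^{-1}\log\|\hat A\|_\Gamma\to\alpha$, and (P.5) gives the first assertion.

The same argument applies to $W$ and $P^2Q$, whose limiting potential equals $\beta$ on $\Gamma$. It gives $n^{-1}\log\|W\|_2\to\beta$. Proposition 4.1(iii) then gives the second assertion. ∎

**5. Efficiency and inefficiency of the selected order.** We first compare the exponents. Put $\psi=b-V^\lambda$. By Lemma 4.1(iii),
$$V^\nu=\gamma+\psi,\qquad V^\rho=b-\gamma-2\psi\qquad\text{on }\Gamma.\tag{5.1}$$

LEMMA 5.1. *Let $\zeta\in\Gamma$ be an endpoint of a gap of length $2\delta$. Then for all $y>0$,*
$$2\psi(\zeta)\ge s\,\operatorname{arcosh}(1+\delta y/8)-ty/2 .$$
*In particular, $\psi(\zeta)>0$ if $s>0$.*

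PROOF. The function $V^\nu-sg$ is harmonic off $\Gamma$, including at infinity, and $V^\nu\ge\gamma$. By the minimum principle,
$$V^\nu(e^y\zeta)\ge\gamma+sg(e^y\zeta).$$
The maximum principle outside the disc gives $V^\lambda(e^y\zeta)\le b+ty$. Since $|e^y\zeta-w|\ge e^{y/2}|\zeta-w|$ for $w\in\mathbb T$,
$$V^\rho(e^y\zeta)\ge V^\rho(\zeta)+(t-s)y/2 .$$
Substituting these three bounds and (5.1) in $V^\nu=V^\lambda-V^\rho$, we obtain
$$2\psi(\zeta)\ge sg(e^y\zeta)-(s+t)y/2 .$$

It remains to show that $g(e^y\zeta)\ge y/2+\operatorname{arcosh}(1+\delta y/8)$. Enlarging $\Gamma$ decreases $g$. After a rotation, we may therefore take the single arc $\{e^{i\theta}:|\theta|\le\pi-\delta\}$. Its capacity is $\cos(\delta/2)$, and for $z=e^{i\theta}$ with complex $\theta$ its Green function is
$$g(z)=\tfrac12\log|z|+\operatorname{arcosh}\frac{|c-1|+|c+1|}2,\qquad c=\frac{\sin(\theta/2)}{\cos(\delta/2)} .$$
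At $\theta=\pi-\delta-iy$ we have $c=\cosh(y/2)-i\tan(\delta/2)\sinh(y/2)$. Thus $|c+1|\ge2$ and $|c-1|\ge\delta y/4$, as required. ∎

PROPOSITION 5.1. (i) *If $s=t$, then $\alpha=s\log\tau$ and $\beta=2s\log\tau$.*

(ii) *If $0<s<t$, then*
$$\gamma<\beta<s\log\tau<\alpha,\qquad \beta>(s+t)\log\tau .$$

(iii) *If $s<s'$, then $\gamma(s',t)\le\gamma(s,t)+(s'-s)\log\tau$.*

(iv) *For fixed $0<t<1$, $\alpha(s,t)/s\to\log\tau$ as $s\downarrow0$.*

PROOF. For (i), the equilibrium pair is $\nu=\lambda=s\omega$. Assertion (iii) follows from (4.3) and (P.4).

We turn to (ii). If $b=0$, then $V^\lambda$ vanishes almost everywhere on $\mathbb T$. Then $\lambda$ is uniform and $\psi=0$, contrary to Lemma 5.1. So $b>0$ and $\gamma<\beta$.

Integrating (4.1) with respect to $\nu$ and $\rho$ gives
$$s\beta+(t-s)b=-I(\nu)-I(\lambda).\tag{5.2}$$
The right-hand side is at most $s^2\log\tau$ by (P.4). Hence $\beta<s\log\tau$.

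The function $V^\nu-sV^\omega$ is harmonic off $\Gamma$ and vanishes at infinity. By the maximum principle, $\alpha\ge s\log\tau$, with equality only if $\nu=s\omega$. Suppose that $\nu=s\omega$. By (5.1), $\psi$ and $V^\rho$ are constant on $\Gamma$. The constant $\psi$ is positive by Lemma 5.1, so $\operatorname{supp}\rho$ misses $\Gamma$. But $\rho\ne0$, and so $\theta\mapsto V^\rho(e^{i\theta})$ is strictly concave off $\operatorname{supp}\rho$. This is a contradiction.

Integrating $V^\nu+V^\lambda=\beta$ with respect to $\omega$ gives
$$\beta=(s+t)\log\tau+\int g\,d\rho .$$
Suppose that $\rho$ is carried by $\Gamma$. Then $V^\nu+V^\lambda$ is harmonic off $\Gamma$, and exceeds $\beta$ there by the minimum principle. By (4.1) and (5.1), $V^\rho=2b-\beta$ on $\operatorname{supp}\rho$, so $V^\rho\ge2b-\beta$ everywhere by (P.2). In a gap we would have $2V^\lambda=V^\nu+V^\lambda+V^\rho>2b$, which is impossible. Thus $\int g\,d\rho>0$, and (ii) is proved.

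For (iv), let $\nu_0$ be a probability measure on $\Gamma$ with bounded density. For small $s$, the measure $s\nu_0$ and the uniform measure of mass $t$ form an admissible pair. The uniform measure has energy zero, so $I(\nu/s)\le I(\nu_0)$ by Lemma 4.1(i). Taking for $\nu_0$ normalized truncations of $\omega$, and using (P.4), we get $I(\nu/s-\omega)\to0$. Hence $\nu/s\to\omega$ weakly. Now (P.3) gives $\limsup\alpha/s\le\log\tau$, and (ii) gives the reverse inequality. ∎

For $s=0$ we have $\alpha=\beta=0$. Thus $(1/2,1/2)$ is the unique point of $\Delta$ at which either $\alpha$ or $\beta$ is smallest.

We now follow Shibata's scheme. Put $N=n-K_n$, and let $\hat k$ minimize $c_n(k)\hat\sigma^2_{k,N}$ over $1\le k\le K_n$, where the positive constants $c_n(k)$ satisfy
$$\max_{1\le k\le K_n}|\log c_n(k)|=o(n).\tag{5.3}$$
The choices $N+2k$, $(n+k)/(n-k)$, $e^{2k/n}$ and $n^{k/n}$ give $S_n(k)$, FPE, AIC and BIC.

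THEOREM 5.1. *Assume (A.1)–(A.3) and (5.3). Then almost surely $\hat k/K_n\to1$,*
$$\frac1{2n}\log M_{\hat k,N}\to\alpha(\kappa,1-\kappa),\qquad\frac1n\log|\eta_{\hat k,N}|\to\beta(\kappa,1-\kappa),$$
*and*
$$\frac1{2n}\log\min_{1\le k\le K_n}M_{k,N}\to\min_{0\le s\le\kappa}\alpha(s,1-\kappa)<0 .$$

PROOF. If $K_n=N$, the residual variance vanishes at $k=K_n$. By Theorem 4.1 it vanishes only there when $n$ is large, so $\hat k=K_n$. If $K_n<N$, the logarithm of the criterion divided by $2n$ is uniformly $\gamma(k/n,N/n)+o(1)$. Proposition 5.1(iii) then gives $K_n-\hat k=o(n)$. The limits follow from Theorem 4.1 and continuity. The minimum is negative by Proposition 5.1(iv). ∎

The next corollary follows from Theorems 4.1 and 5.1, Proposition 5.1, and $\sigma_k^{1/k}\to\tau$.

COROLLARY 5.1. *Under the assumptions of Theorem 5.1, the following hold almost surely.*

(i) *If $\kappa=1/2$, then $M_{\hat k,N}=e^{o(n)}\sigma^2_{K_n}$ and $|\eta_{\hat k,N}|=e^{o(n)}\sigma_n$. Thus both lower bounds of Section 2 are attained on the exponential scale.*

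(ii) *If $\kappa<1/2$, each of the quantities*
$$\sigma_n^2,\qquad \eta^2_{\hat k,N},\qquad \sigma^2_{K_n},\qquad M_{\hat k,N}$$
*is exponentially smaller than the next. The fit of order $K_n$ to the last $2K_n$ observations alone has $M_{K_n,K_n}=e^{o(n)}\sigma_{K_n}^2$.*

In case (ii), the estimated predictor does exponentially better on its own series than the true best predictor of order $K_n$, and exponentially worse on an independent copy. The last theorem shows that the second error need not even be bounded.

THEOREM 5.2 (*A narrow gap*). *For every $\kappa\in(0,1/2)$ there is $\delta_0>0$ with the following property. Assume (A.1)–(A.3) and (5.3), with $\Gamma=\{e^{i\theta}:|\theta|\le\pi-\delta\}$ and $0<\delta<\delta_0$. Then almost surely*
$$M_{\hat k,N}\to\infty,\qquad \min_{1\le k\le K_n}M_{k,N}\to0,\qquad \eta_{\hat k,N}\to0,$$
*all three at exponential rates.*

PROOF. The last two assertions follow from Theorem 5.1 and Proposition 5.1(ii). For the first, it suffices to show that $\alpha(s,t)>0$ for fixed $0<s<t$ and small $\delta$.

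Put $\ell=\log(1/\tau)=-\log\cos(\delta/2)=O(\delta^2)$. The pair with $\nu=s\omega$ and uniform $\rho$ is admissible, so the equilibrium pair satisfies
$$I(\nu)+I(\lambda)\le2s^2\ell .$$
By (4.1) and Schwarz's inequality for the energy,
$$(t-s)b=-I(\lambda)-\int V^\lambda d\nu\le-I(\lambda)+\{I(\lambda)I(\nu)\}^{1/2}\le I(\nu)/4\le s^2\ell/2 .$$
By (5.2), $s\gamma=-I(\nu)-I(\lambda)-tb$. Therefore
$$\gamma\ge-s\ell\Big(2+\frac t{2(t-s)}\Big).$$

Lemma 5.1 with $y=\delta s^2/(4t^2)$ gives $\psi(\zeta)\ge s^2\delta/(16t)-O(\delta^3)$ at an endpoint $\zeta$. By (5.1),
$$\alpha\ge\gamma+\psi(\zeta)\ge\frac{s^2\delta}{16t}-O(\delta^2),$$
which is positive for small $\delta$. ∎

**6. Remarks and generalizations.** In regression on independent rows with noise, the risk of least squares peaks when the number of parameters equals the number of equations (see Belkin, Hsu, Ma and Mandal (2019)). Here the shape is reversed. For a narrow gap and fixed $0<t\le1/2$, the exponent $\alpha(s,t)$ first falls below zero, then rises above zero, and finally reaches its minimum at $s=t$. No penalty satisfying (5.3) can detect the rise, because the residual variance decreases exponentially throughout.

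Exact determinism is not essential. By (P.1) and (P.5), the least eigenvalue of the covariance matrix of $x_1,\dots,x_{n+1}$ is at least $\exp(-2n\max_{\mathbb T}g-o(n))$. Add independent Gaussian white noise of variance $e^{-cn}$, where $c>2\max_{\mathbb T}g$. All quadratic forms in the covariance matrix then change by a factor $1+O(e^{-c'n})$ for some $c'>0$. In particular, the law of $x_1,\dots,x_{n+1}$ changes by $o(1)$ in total variation. The limits of Sections 4 and 5 therefore hold in probability for this sequence of nondeterministic processes.

Our results describe the errors for almost every sample, and not their expectations. Apart from Section 3, they determine the errors only up to factors $e^{o(n)}$. They do not decide efficiency in Shibata's ratio sense when $K_n=o(n)$, and they do not cover $k>N$, where the least squares estimate is not unique.

## REFERENCES

[1] Babayan, N. M. (1984). On the asymptotic behavior of prediction error. *J. Soviet Math.* **27** 3170–3181.

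[2] Babayan, N. M. and Ginovyan, M. S. (2022). Asymptotic behavior of the prediction error for stationary sequences. arXiv:2210.06603.

[3] Babayan, N. M., Ginovyan, M. S. and Taqqu, M. S. (2020). Extensions of Rosenblatt's results on the asymptotic behavior of the prediction error for deterministic stationary sequences. arXiv:2006.00430.

[4] Belkin, M., Hsu, D., Ma, S. and Mandal, S. (2019). Reconciling modern machine-learning practice and the classical bias–variance trade-off. *Proc. Nat. Acad. Sci. U.S.A.* **116** 15849–15854.

[5] Coppersmith, D. and Rivlin, T. J. (1992). The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* **23** 970–983.

[6] Gonchar, A. A. and Rakhmanov, E. A. (1981). On the convergence of simultaneous Padé approximants for systems of functions of Markov type. *Trudy Mat. Inst. Steklov.* **157** 31–48.

[7] Han, Y. (2026). Universality of Brown measure convergence for non-Gaussian matrix polynomials with adjoints. arXiv:2611.20657.

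[8] Ing, C.-K. and Wei, C.-Z. (2005). Order selection for same-realization predictions in autoregressive processes. *Ann. Statist.* **33** 2423–2474.

[9] Jirak, M. and Köstenberger, G. (2024). Sharp oracle inequalities and universality of the AIC and FPE. arXiv:2406.13513.

[10] Pólya, G. (1928). Über gewisse notwendige Determinantenkriterien für die Fortsetzbarkeit einer Potenzreihe. *Math. Ann.* **99** 687–706.

[11] Pommerenke, Ch. (1959). On the derivative of a polynomial. *Michigan Math. J.* **6** 373–375.

[12] Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* **187** 1213–1228.

[13] Rosenblatt, M. (1957). Some purely deterministic processes. *J. Math. Mech.* **6** 801–810.

[14] Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields.* Springer, Berlin.

[15] Shibata, R. (1980). Asymptotically efficient selection of the order of the model for estimating parameters of a linear process. *Ann. Statist.* **8** 147–164.

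[16] Stahl, H. and Totik, V. (1992). *General Orthogonal Polynomials.* Cambridge Univ. Press.

[17] Vaidyanathan, P. P. (1987). On predicting a band-limited signal based on past sample values. *Proc. IEEE* **75** 1125–1127.

[18] Widom, H. (1969). Extremal polynomials associated with a system of curves in the complex plane. *Adv. Math.* **3** 127–232.
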